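\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf u}
\newcommand{\bn}{\mathbf n}
\newcommand{\bd}{\mathbf d}
\newcommand{\kin}{{\underline k}}
\newcommand{\kout}{{\overline k}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}

\title{Random zero-noise limits of the stochastic Ravine method\\ with critical extrapolation coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
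\maketitle

\begin{abstract}
When the gradient errors decay fast enough, the iterates of the stochastic Ravine method converge almost surely to a random minimizer. We ask whether this minimizer approaches the limit of the exact method as the errors are scaled down to zero. In finite dimension it does, under the strict condition on the extrapolation coefficients used by Attouch, Fadili and Kungurtsev, which corresponds to a damping parameter $\alpha>3$. We show that this fails for the critical coefficients, including $\alpha=3$ and Nesterov's original rule, with the step-size $1/L$. For every compactly supported probability measure $\mu$ on $\R^m$, we construct one convex function on $\R^{m+250}$ with $L$-Lipschitz gradient, and one starting point, with the following property. The exact iterates converge to the origin, but under errors $\eps\xi_k$ the first $m$ coordinates of the limit converge in law to $\mu$ as $\eps\to0$. This holds for every noise that is almost surely $O(k^{-7/2})$ and whose weighted sum has a density, for instance independent Gaussian noise with standard deviation $k^{-4}$. Compactness of the support is necessary. The same conclusions hold for Nesterov's method.
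\end{abstract}

\noindent\textbf{Keywords:} Ravine method; Nesterov accelerated gradient method; critical extrapolation coefficients; stochastic errors; convergence of the iterates; zero-noise limit.

\section{Introduction}

We consider the convex problem
\[
(\mathcal P)\qquad \min\{f(x):\ x\in\R^d\}
\]
under the standing assumptions
\begin{equation}\tag{H}\label{H}
\begin{cases}
f \text{ is convex and differentiable, } \nabla f \text{ is $L$-Lipschitz continuous, } S=\argmin f\neq\emptyset;\\
s\in\,]0,1/L];\quad (t_k)_{k\ge1} \text{ is nondecreasing, } t_1=1,\ t_k\to+\infty.
\end{cases}
\end{equation}
Starting from $w_0=y_1$, the stochastic Ravine accelerated gradient method computes, for $k\ge1$,
\begin{equation}\tag{SRAG}\label{SRAG}
\begin{cases}
w_k=y_k-s\,(\nabla f(y_k)+e_k),\\
y_{k+1}=w_k+\gamma_k(w_k-w_{k-1}),
\end{cases}
\qquad \gamma_k=\frac{t_{k+1}-1}{t_{k+2}}.
\end{equation}
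Three objects enter our study.
\begin{enumerate}[a)]
\item The extrapolation coefficients $\gamma_k$ are described through $(t_k)$. We use the following conditions, each required for all $k\ge1$:
\begin{gather}
t_{k+1}^2-t_k^2\le t_{k+1},\tag{$K_1$}\label{K1}\\
t_{k+1}^2-t_k^2\le \rho\, t_{k+1}\quad\text{for a fixed }\rho<1,\tag{$K_1^+$}\label{K1p}\\
t_{k+1}-\tfrac14\le t_{k+1}^2-t_k^2\le t_{k+1}.\tag{$K_c$}\label{Kc}
\end{gather}
The first two are those of \cite{AFK}. We call the coefficients \emph{critical} when \eqref{Kc} holds. The choice $\gamma_k=k/(k+\alpha)$ satisfies \eqref{K1p} for $\alpha>3$ and \eqref{Kc} for $\alpha=3$.
\item The errors are $e_k=\eps\xi_k$, where $(\xi_k)$ is a fixed sequence of random vectors and $\eps\ge0$ is the noise level.
\item The limit of $(y_k)$, when it exists, is denoted by $y_\infty$, or by $y_\infty^\eps$ to display the noise level.
\end{enumerate}
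Attouch, Fadili and Kungurtsev \cite{AFK} proved that $y_\infty^\eps$ exists almost surely under \eqref{K1p} and a summability condition on the noise. Their theorem identifies it as an $S$-valued random variable. The weakest further information one could ask for is \emph{zero-noise consistency}: for a fixed problem and a fixed starting point, $y_\infty^\eps\to y_\infty^0$ in probability as $\eps\to0$. We show that the existence of the limit and its consistency require different conditions on the coefficients.

\subsection{Historical aspects}

The Ravine method goes back to Gelfand and Tsetlin \cite{GT}. Its sequence $(y_k)$ is the sequence of extrapolated points of Nesterov's method \cite{Nes}, see \cite{AF,AFK}. Convergence of the iterates was first obtained for $\alpha>3$ \cite{CD,AP}, and then for general coefficients under \eqref{K1p} \cite{AC}.

The critical case was settled in 2025 by Jang and Ryu \cite{JR} and by Bo\c t, Fadili and Nguyen \cite{BFN}. Salzo \cite{Salzo} extended their argument to inexact and stochastic gradients. Thus \eqref{K1p} is no longer needed for the existence of the limit. For the associated differential equation, Ryu \cite{Ryu} showed that a critical trajectory may have infinite length, and trajectories may fail to converge when $\alpha<3$ \cite{Sharp,Nonconv}.

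\subsection{Sensitivity of inertial algorithms}

A gradient step is nonexpansive, so errors move the limit of gradient descent by at most $s\sum_k\|e_k\|$. Attia and Koren \cite{AK} showed that Nesterov's method is very different. For each $\eps>0$, they construct a smooth convex function on which two runs started at distance $\eps$ separate exponentially fast, up to a distance independent of $\eps$. This is the closest earlier result. Their function changes with $\eps$. It therefore rules out good estimates that are uniform over functions, but leaves open the behavior of a fixed problem as the perturbation vanishes.

Randomness that survives the removal of the noise is known for differential equations with a non-Lipschitz singularity \cite{BB,DMR}, where it is called spontaneous stochasticity. In our setting each iterate is a Lipschitz function of the errors, and the phenomenon comes entirely from the infinite horizon.

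\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, concerns critical coefficients and the step-size $s=1/L$. It shows that zero-noise consistency fails on a fixed smooth convex function in finite dimension, and it has two further features.
\begin{itemize}
\item Every compactly supported law on $\R^m$ is a marginal of the zero-noise limit for some problem in dimension $m+250$. No other law can occur, in any finite dimension.
\item The zero-noise limit is the same for all noises that are almost surely $O(k^{-7/2})$ and whose weighted sum $\sum_kt_{k+1}\xi_k$ has a density. The function is chosen before the noise.
\end{itemize}
Under \eqref{K1p}, consistency follows easily from known estimates (Proposition~\ref{prop:limit}). So this hypothesis of \cite{AFK} can be weakened to \eqref{K1} for the existence of the limit, but not for its consistency.

The construction uses three ideas from elsewhere. At $\alpha=3$, the usual energy is conserved on the absolute value function, which is the standard example for the optimality of the rate \cite{SBC,AAD}. Potentials acting on separated time scales are superposed in \cite{Nonconv}. Prescribing subgradients through a supremum of affine functions, and then smoothing, is the technique of convex interpolation \cite{THG}.

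\subsection{A model result}

There are a convex function $f:\R^{251}\to\R$ with $1$-Lipschitz gradient and a point $w_0=y_1$ for which the following holds. Let $(N_k)$ be independent standard Gaussian vectors, and run
\[
\begin{cases}
w_k=y_k-\big(\nabla f(y_k)+\eps k^{-4}N_k\big),\\
y_{k+1}=w_k+\frac{k}{k+3}(w_k-w_{k-1}).
\end{cases}
\]
For every $\eps\ge0$, the iterates converge almost surely to a minimizer $y^\eps_\infty$, and $y_\infty^0=0$. However,
\[
\text{the first coordinate of } y_\infty^\eps \text{ converges in law to the uniform law on } \{-1,1\} \text{ as } \eps\to0.
\]
Two independent runs thus end at distance more than $1$ from each other with probability tending to $1/2$. If $3$ is replaced by any $\alpha>3$, then $y^\eps_\infty\to y^0_\infty$ almost surely.

\subsection{Contents}

Section~\ref{sec:limit} recalls why the limit exists and why it is consistent under \eqref{K1p}. Section~\ref{sec:dyn} builds a critical trajectory that converges while keeping its energy. Section~\ref{sec:main} states and proves the main theorem, by letting the noise decide how this energy is released. Section~\ref{sec:cases} specializes the results to the usual coefficients. Two auxiliary lemmas are proved in the appendix.

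\section{The limit of the perturbed Ravine method}\label{sec:limit}

\subsection{Passing to the Nesterov variables}

Set $x_0=x_1=y_1$, $x_{k+1}=w_k$ and $\alpha_k=(t_k-1)/t_{k+1}\in[0,1]$. Then $y_k=x_k+\alpha_k(x_k-x_{k-1})$, and $(x_k)$ is the sequence of Nesterov's method. With $z_k=x_{k-1}+t_k(x_k-x_{k-1})$ and $g_k=\nabla f(y_k)+e_k$, the algorithm becomes
\begin{equation}\label{xz}
z_{k+1}=z_k-st_{k+1}g_k,\qquad x_{k+1}=x_k+\frac{z_{k+1}-x_k}{t_{k+1}},\qquad y_k=x_k+\frac{z_k-x_k}{t_{k+1}},
\end{equation}
with $z_1=x_1$. In particular, $x_k$ and $y_k$ are convex combinations of $z_1,\dots,z_k$. For $x^\star\in S$, define the energy
\[
V_k(x^\star)=st_k^2\big(f(x_k)-\min f\big)+\tfrac12\|z_k-x^\star\|^2 .
\]

\subsection{Existence and consistency of the limit}

The next statement is deterministic. Its first part follows \cite{JR,BFN,Salzo}, and its second part is a direct consequence of the known little-$o$ estimates. We include the short proof for completeness.

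\begin{proposition}\label{prop:limit}
Assume \eqref{H} and \eqref{K1}.
\begin{enumerate}[(i)]
\item If $\sum_kt_{k+1}\|e_k\|<+\infty$, then $(x_k)$ and $(y_k)$ converge to the same point $y_\infty\in S$, and
\begin{equation}\label{lock}
\|y_\infty-x^\star\|\le\sqrt{2V_k(x^\star)}+2s\sum_{i\ge k}t_{i+1}\|e_i\|\qquad\text{for all }x^\star\in S,\ k\ge1 .
\end{equation}
\item If \eqref{K1p} holds and $\sum_kt_{k+1}\|\xi_k\|<+\infty$, then $y_\infty^\eps\to y_\infty^0$ as $\eps\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The usual energy inequality, applied to $f+\dotp{e_k}{\cdot}$ as in the proof of \cite[Theorem~4.1]{AFK}, reads
\[
V_{k+1}(x^\star)\le V_k(x^\star)-st_{k+1}\dotp{e_k}{z_{k+1}-x^\star}.
\]
It implies $\sqrt{2V_{k+1}}\le\sqrt{2V_k}+2st_{k+1}\|e_k\|$. Hence the right-hand side of \eqref{lock} is nonincreasing in $k$, and it bounds $\|z_l-x^\star\|$ for all $l\ge k$. It follows that $V_k(x^\star)$ converges, that the three sequences are bounded, and that $f(x_k)\to\min f$.

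Let $a,b\in S$ be cluster points of $(x_k)$. Since $V_k(a)-V_k(b)$ converges, so does $\dotp{z_k}{a-b}$. Condition \eqref{K1} gives $t_k\le k$, so $\sum_k1/t_k=+\infty$, and the averaging in \eqref{xz} forgets any finite number of terms. Thus $\dotp{x_k}{a-b}$ converges, and $a=b$. The same averaging gives \eqref{lock}. Finally, $y_k-x_k\to0$ by \eqref{xz}.

(ii) Under \eqref{K1p}, the exact run satisfies $t_k^2(f(x_k)-\min f)\to0$ and $t_k\|x_k-x_{k-1}\|\to0$, see \cite{AC} and \cite[Theorem~4.1(ii)]{AFK}. Therefore its energy $V_k(y^0_\infty)$ tends to zero. For fixed $k$, the pair $(x_k,z_k)$ is continuous in $\eps$. Apply \eqref{lock} with $x^\star=y_\infty^0$, let $\eps\to0$, and then let $k\to+\infty$.
\end{proof}

A counterexample thus requires an exact run that converges while its energy stays away from zero. The energy must also remain available, so that an arbitrarily small perturbation can release it.

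\section{The critical regime from a dynamic perspective}\label{sec:dyn}

In this section we assume \eqref{Kc} and take $s=1$. From now on, the constants implicit in $O(\cdot)$, $\gtrsim$ and $\asymp$ are absolute, unless stated otherwise.

\subsection{Free motion and rebounds}

We call \emph{trajectory} any solution of \eqref{xz} with $z_1=x_1$, and we call the $g_k$ its \emph{forces}. Note that $x_{k+1}=y_k-g_k$. Step $k$ is \emph{driven} by a convex function $\varphi$ if $x_{k+1}=\prox_\varphi(y_k)$, that is, if $g_k\in\partial\varphi(x_{k+1})$. Such a step is a gradient step on the Moreau envelope of $\varphi$.

Condition \eqref{Kc} gives $t_k+\frac12\le t_{k+1}\le t_k+1$, hence $(k+1)/2\le t_k\le k$. It also gives $t_{i-1}^2-\frac14\le t_i^2-t_i\le t_{i-1}^2$. Since $\prod_{i\ge2}(1-i^{-2})=\frac12$, we obtain
\begin{equation}\label{free}
\frac12\,\frac{t_k^2}{t_l^2}\le\prod_{i=k+1}^{l}\Big(1-\frac1{t_i}\Big)\le\frac{t_k^2}{t_l^2}\qquad(1\le k\le l).
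\end{equation}
If a coordinate receives no force between the indices $k$ and $l$, this coordinate of $z$ is constant, and the corresponding coordinate of $x-z$ is multiplied by the product in \eqref{free}.

A \emph{wall} is a function $G'(-M)_+$, where $G'>0$ and $M$ is affine with gradient $\bn$. In the time $t_k^2$, the quantity $t_k^2M(x_k)$ moves behind the wall almost like a frictionless particle under a constant force, with velocity $M(z_k)$. The wall therefore nearly reverses $M(z_k)$. The precise statement is Lemma~\ref{lem:rebound}. For steps driven by a wall, it applies with
\[
\phi_k=M(x_k),\qquad\zeta_k=M(z_k),\qquad G=G'\|\bn\|^2,\qquad\kappa=0,\qquad\eta=GT .
\]
We call the interval $[\kin,\kout]$ given by the lemma a \emph{rebound}. At its end $M(x_\kout)\ge0$ and $M(z_\kout)>0$, so the wall exerts no further force unless another force intervenes.

\subsection{A convergent trajectory that keeps its energy}

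Let $n=246$, so that $1.01^{n-6}\ge10$. We denote the canonical basis of $\R^n$ by $\bu_j$ and the coordinates by $u_j(\cdot)$, \emph{with indices taken modulo $n$}. For a small absolute constant $\delta_0>0$ and all $j\ge0$, set
\[
\delta_{j+1}=\delta_j^{1.01},\qquad T_j=\delta_j^{-100},\qquad b_j=\delta_j^4,\qquad G_j=\delta_j^{150}=T_j^{-3/2}.
\]
Thus $T_{j+1}=T_j/\delta_j$.

While $t_k$ is between about $T_j$ and $T_{j+1}$, the coordinate $u_j$ will bounce like a ball on a floor placed at $-b_j$. Meanwhile $u_{j+1}$ drifts slowly downwards. This brings the ball above an inclined wall, which transfers the motion from $u_j$ to $u_{j+1}$ in a single rebound. A coordinate is used again after $n$ transfers. By then the motion is too small to reach its earlier walls, and this is why finitely many coordinates suffice.

\begin{proposition}\label{prop:ref}
If $\delta_0$ is small enough, there exist a convex Lipschitz function $\Phi:\R^n\to[0,+\infty[$ with $\Phi(0)=0$, a number $v_\infty\in[0.9,1.1]$, a trajectory in $\R^n$, and intervals of indices $D_1<D_2<\cdots$ with the following properties.
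\begin{enumerate}[(i)]
\item We have $\|x_k\|\le2$, $\|z_k\|\le2$, $x_k\to0$, and $\dist(g_k,\partial\Phi(x_{k+1}))\le\delta_0k^{-4}$.
\item Let $j\ge1$ and $t_k\ge T_j^{1/4}$. Then $u_j(x_k)+b_j\ge-\delta_j^{49}$. If also $k<\min D_j$, then $u_j(x_k)+b_j\ge\delta_j^7$.
\item For $k\in D_j$, we have $T_j\le t_k\le3T_j$ and $z_k=-v_\infty\bu_j+O(\delta_j)$. As $k$ runs through $D_j$, the number $u_j(x_k)+b_j$ goes from above $b_j$ to below $\delta_j^{49}$.
\item If $k\in D_j$ and $\delta_j^{41}\le u_j(x_k)+b_j\le b_j$, then $\Phi(x_k)=O(T_j^{-6})$, and $\Phi$ is $\delta_jG_j$-Lipschitz on the ball $B(x_k,\delta_j^{45})$.
\end{enumerate}
\end{proposition}

\begin{proof}
When $j$ is fixed, we write $\delta=\delta_j$.

\smallskip
\noindent\emph{Step 1: the phases.} Let $a_0=T_1^{-2}$, let $a_j=1/(\delta_jT_j^2)$ for $j\ge1$, and define
\[
\psi_j(x)=a_j\big(u_j(x)-b_j\big)_++G_j\big(-b_j-u_j(x)\big)_+ .
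\]
Start from $x_1=\bu_0-b_1(1-\delta_0^2)\bu_1$, and put $k_0=1$, $v_0=1$. Phase $j$ consists of \emph{bouncing} steps $k_j\le k<k_j'$, driven by $\psi_j$, followed by \emph{transfer} steps $k_j'\le k<k_{j+1}$, driven by a wall $G_j(-M_j)_+$ that involves only $u_j,u_{j+1},u_{j+2}$. We construct the phases inductively so that, for $j\ge1$,
\begin{equation}\label{state}
\begin{gathered}
T_j\le t_{k_j}\le2T_j,\qquad z_{k_j}=v_j\bu_j-b_{j+1}\bu_{j+1},\qquad v_j=v_{j-1}+O(\delta_{j-1}),\\
u_{j-1}(x_{k_j})\in[-b_{j-1},0],\qquad u_j(x_{k_j})\in[-b_j,0],\qquad|u_{j+1}(x_{k_j})|\le\delta_j^{50}.
\end{gathered}
\end{equation}
For small $\delta_0$, the numbers $v_j$ then stay in $[0.9,1.1]$ and satisfy $v_j=v_\infty+O(\delta_j)$ for some $v_\infty$.

\emph{Idle coordinates.} For $i\ge n$, the coordinate $u_i=u_{i-n}$ receives no force between $k_{i-n+1}$ and $k'_{i-2}$, and $u_i(z)=0$ there. For $2\le i<n$, this coordinate vanishes up to $k'_{i-2}$. Now let $i\ge2$ and $j\le i\le j+2$. Since $T_{i-n+1}\le T_j^{1/10}$ when $i\ge n$, \eqref{free} shows that on the range $t_k\ge T_j^{1/4}$, $k\le k'_{i-2}$,
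\begin{equation}\label{idle}
u_i(x_k)\text{ is nondecreasing and }-\delta^{30}\le-T_j^{1/5}t_k^{-2}\le u_i(x_k)\le0 .
\end{equation}

\emph{Bouncing.} Under $\psi_j$, the coordinate $u_j$ alternates between monotone free crossings of $[-b_j,b_j]$ and rebounds on the upper and lower walls. Each step has length $O(1/t_k)$. Apply Lemma~\ref{lem:rebound} with $T=2T_{j+1}$. During a rebound, $u_j$ is at most $O(1/t_k)$ inside the interval, so the opposite wall plays no role. For $j\ge1$, as long as $t_k\le2T_{j+1}$, we find:
\begin{itemize}
\item each rebound changes $u_j(z)$ into $-u_j(z)+O(b_j)$;
\item an upper rebound increases $t_k^2$ by an amount between $1/a_j$ and $3/a_j$, where $1/a_j=\delta^3T_{j+1}^2$;
\item a crossing or a lower rebound increases $t_k^2$ by $O(\delta/a_j)$.
\end{itemize}
There are thus $O(\delta^{-3})$ rebounds, and $|u_j(z)|=v_j+O(\delta)$ in every crossing. This keeps the lemma applicable throughout. The lemma also gives
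\begin{equation}\label{range}
-b_j-O(\delta^{50})\le u_j(x_k)\le O(\delta).
\end{equation}
Let $D_j$ be the set of indices of the first downward crossing. For $j=0$, the motion begins with an upper rebound from $\kin=1$. It ends when $t_k^2=(2+O(\delta))T_1^2$ and is followed by a downward crossing.

For all $j\ge0$, let $k_j'$ be the first index such that $t_k\ge T_{j+1}$ and $u_j(x_k)\le-b_j+\delta^{20}<u_j(x_{k-1})$. It belongs to a downward crossing, and $t_{k_j'}\le\frac32T_{j+1}$. At this index $u_j(z)=-v$ with $v=v_j+O(\delta)$, and
\begin{equation}\label{corner}
u_j(x_{k'_j})+b_j=\delta^{20}+O(\delta^{100}),\qquad u_{j+1}(x_{k_j'})+b_{j+1}\asymp\delta^2b_{j+1}=\delta^{6.04}.
\end{equation}
The second relation follows from \eqref{free} and \eqref{state} if $j\ge1$, and from the choice of $x_1$ if $j=0$.

\emph{Transfer.} For $|\lambda-1|\le\delta^3$, set
\[
\bn_j=\lambda\bu_j+\bu_{j+1}-\frac{\lambda b_{j+2}}{v}\,\bu_{j+2},\qquad M_j(x)=\dotp{\bn_j}{x-x_{k_j'}}.
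\]
From $k_j'$ on, let the steps be driven by $G_j(-M_j)_+$, and let $k_{j+1}$ be the end of the rebound. Since $M_j(z_{k_j'})=-\lambda v+O(\delta^4)$, Lemma~\ref{lem:rebound} gives
\[
z_{k_{j+1}}=z_{k_j'}+A(\lambda)\bn_j,\qquad A(\lambda)=\frac{2\lambda v}{1+\lambda^2}+O(\delta^4).
\]
The function $A$ is continuous: it can be read off after a fixed large number of steps driven by this wall, and each step is continuous in $\lambda$. Moreover,
\[
u_j(z_{k_{j+1}})=-v+\lambda A(\lambda)=v\,\frac{\lambda^2-1}{\lambda^2+1}+O(\delta^4)
\]
has opposite signs at $\lambda=1\pm\delta^3$. We fix $\lambda$ so that it vanishes. Then $A(\lambda)=v/\lambda$, which gives the required form of $z_{k_{j+1}}$. During the transfer, $t_k^2$ increases by $O(1/G_j)$, and so
\begin{equation}\label{short}
\|x_k-x_{k_j'}\|=O\big(G_j^{-1}T_{j+1}^{-2}\big)=O(\delta^{52})\qquad(k_j'\le k\le k_{j+1}).
\end{equation}
Together with \eqref{idle} and \eqref{corner}, this proves \eqref{state} for $j+1$.

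\smallskip
\noindent\emph{Step 2: the walls that are not in use.} Fix $j$, and consider only indices with $t_k\ge T_j^{1/4}$. We claim that
\begin{align}
-b_j+\delta^7\le u_j(x_k)&\le b_j&&\text{if } j\ge1,\ k\le k_j,\label{A1}\\
-b_j+\tfrac12\delta^{20}\le u_j(x_k)&\le\tfrac12 b_j&&\text{if } k\ge k_j',\label{A2}\\
M_j(x_k)&\ge0&&\text{if } k\le k_j'\text{ or }k\ge k_{j+1},\label{B1}\\
M_j(x_k)&\ge\delta^6&&\text{if } k\in D_j\ (j\ge1)\text{ or }k\ge\min D_{j+1}.\label{B2}
\end{align}
Before phase $j\ge2$, the coordinate $u_j$ is first idle. It then decreases towards $-b_j$ during the bouncing steps of phase $j-1$, and it hardly moves in the two adjacent transfers. For $j=1$, it is at rest up to $k_0'$. So \eqref{A1} follows from \eqref{idle}, \eqref{corner} and \eqref{short}. After transfer $j$, the coordinate increases towards $0$, and from its next use on it is $O(\delta_{j+n})=O(\delta^{10})$. This gives \eqref{A2}.

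For the other two claims, put $\Delta_i=u_i(x_k)-u_i(x_{k_j'})$, so that
\[
M_j(x_k)=\lambda\Delta_j+\Delta_{j+1}-(\lambda b_{j+2}/v)\Delta_{j+2}.
\]
Suppose first that $k\le k_j'$. Then $\Delta_{j+2}\le0$ by \eqref{idle}, while $\Delta_{j+1}\ge0$ and $\Delta_j\ge-2\delta^{20}$. If $\Delta_j\ge0$, then \eqref{B1} holds. If $\Delta_j<0$, then $j\ge1$, $k>k_j$, and a complete upper rebound lies between $k$ and $k_j'$. The same is true if $k\in D_j$. In these cases $t_{k_j'}^2\ge(1+\delta^3/4)t_k^2$, so \eqref{free} and \eqref{corner} give $\Delta_{j+1}\gtrsim\delta^{9.04}$, and \eqref{B1} follows. For $k\in D_j$ we have $t_k\le3T_j$, hence even $\Delta_{j+1}\gtrsim b_{j+1}$, which gives \eqref{B2}.

Next suppose that $k_{j+1}\le k\le\min D_{j+1}$. Then $u_j$ and $u_{j+1}$ are at least their values at $k_{j+1}$, and $u_{j+2}$ is at most its value there. Thus $M_j(x_k)\ge M_j(x_{k_{j+1}})\ge0$.

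Finally suppose that $k\ge\min D_{j+1}$. Then $t_k^2\ge(1+\delta_{j+1}/4)t_{k_{j+1}}^2$, so $\Delta_j\gtrsim b_j\delta_{j+1}=\delta^{5.01}$ by \eqref{free}. Also $\Delta_{j+1}\ge-O(\delta^6)$ by \eqref{range}, \eqref{corner} and \eqref{A2}. Up to $k_{j+2}$ we have $\Delta_{j+2}\le O(\delta^{50})$. Afterwards $\Delta_{j+2}=O(\delta)$ and $\Delta_j\ge b_j/3$. In both cases \eqref{B2} holds.

\smallskip
\noindent\emph{Step 3: the function.} Let $\Phi_j=\psi_j+G_j(-M_j)_+$, which is $3G_j$-Lipschitz, and let $\Phi=\sum_{j\ge0}\Phi_j$. Step 1 gives the bounds on $\|x_k\|$ and $\|z_k\|$, the convergence $x_k\to0$, and (iii). By Step 2, $\Phi_j(x_k)=0$ for all large $k$. Hence $\Phi(0)=0$.

At step $k$, the force $g_k$ is a subgradient at $x_{k+1}$ of the term in use. Every other term with $T_j\le t_{k+1}^4$ vanishes at $x_{k+1}$ by Step 2, so it has the subgradient $0$. The Lipschitz constants of the remaining terms add up to at most
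\begin{equation}\label{tail}
\sum_{j:\,T_j>t_{k+1}^4}3G_j\le4\max\{T_0,t_{k+1}^4\}^{-3/2}\le64\,\delta_0^{50}k^{-4}.
\end{equation}
This proves (i). Claim (ii) follows from \eqref{range}, \eqref{A1} and \eqref{A2}, since $u_j(x_k)\ge u_j(x_{k_j})$ for $k_j\le k\le\min D_j$.

In (iv), the margins in \eqref{A2} and \eqref{B2}, with the assumption on $u_j(x_k)$, show that $\Phi_0,\dots,\Phi_j$ vanish on the ball. The other terms have total Lipschitz constant at most $4G_{j+1}\le\delta G_j$. At $x_k$ itself all terms with $T_i\le t_k^4$ vanish, so $\Phi(x_k)=O(t_k^{-6})$.
\end{proof}

\section{Zero-noise limits of the stochastic Ravine method}\label{sec:main}

\subsection{Every compactly supported law occurs}

We consider noises that satisfy
\begin{equation}\tag{N}\label{N}
\sup_{k\ge1}k^{7/2}\|\xi_k\|<+\infty\ \text{ almost surely},\qquad\sum_{k\ge1}t_{k+1}\xi_k\ \text{ has a density on }\R^d .
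\end{equation}

\begin{theorem}\label{thm:main}
Let $(t_k)$ be as in \eqref{H} and satisfy \eqref{Kc}, and let $L>0$ and $s=1/L$. Let $\mu$ be a compactly supported probability measure on $\R^m$, and put $d=m+250$. There exist a function $f:\R^d\to\R$ satisfying \eqref{H}, a point $y_1\in\R^d$, and a probability measure $\hat\mu$ on $S$ whose marginal on the first $m$ coordinates is $\mu$, such that \eqref{SRAG} has the following properties.
\begin{enumerate}[(i)]
\item Without errors, $y_k\to0$.
\item Let $(\xi_k)$ be any sequence of random vectors satisfying \eqref{N}, and let $e_k=\eps\xi_k$. Then $(y_k)$ and $(w_k)$ converge almost surely to a point $y^\eps_\infty\in S$, and $y_\infty^\eps$ converges in law to $\hat\mu$ as $\eps\downarrow0$.
\end{enumerate}
\end{theorem}

We comment on the hypotheses before giving the proof.

\begin{remark}
The support must be compact. Indeed, \eqref{lock} with $k=1$ shows that every limit in law of $y^\eps_\infty$ as $\eps\downarrow0$ is supported in the ball of center $x^\star$ and radius $\sqrt{2V_1(x^\star)}$.
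\end{remark}

\begin{remark}\label{rem:noise}
The second part of \eqref{N} holds if the $\xi_k$ are independent and one of them has a density. A single noisy gradient is enough. The Gaussian noise $\xi_k=k^{-4}N_k$ satisfies \eqref{N}. It is also centered with $\sum_kt_k(\mathbb E\|\xi_k\|^2)^{1/2}<+\infty$, so it meets condition $(K_2^+)$, the strongest noise assumption of \cite{AFK}.
\end{remark}

\subsection{Construction of the objective}

Replacing $f$ by $LR^2f(\cdot/R)$ rescales the iterates and the errors. We may therefore assume that $L=s=1$ and that $\mu$ is supported in the ball of radius $1/2$. Write the points of $\R^d$ as
\[
x=(p,u,c,q)\in\R^{m+1}\times\R^n\times\R\times\R^2 ,
\]
and identify each factor with a subspace of $\R^d$. The variable $u$ stores the energy, $c$ serves as a clock, $q$ records the noise, and $p$ receives the energy when it is released.

\emph{The reference trajectory.} Let $(\bar x_k,\bar y_k,\bar z_k)$ be the trajectory with $p=0$ and $q=0$ whose $u$-component is given by Proposition~\ref{prop:ref} and whose $c$-component is given by Lemma~\ref{lem:clock}. That lemma, applied to the $(p,u)$-component, provides an absolute constant $\beta>0$ and a convex function $\Xi\ge0$ of $(p,u,c)$. We regard $\Phi$ and $\Xi$ as functions on $\R^d$. Taking $\delta_0\le\beta/2$, we obtain from Proposition~\ref{prop:ref}(i) and Lemma~\ref{lem:clock}(i) that
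\begin{equation}\label{absorb}
\bar y_k-\bar x_{k+1}+r\in\partial(\Phi+\Xi)(\bar x_{k+1})\qquad\text{whenever } q(r)=0,\ \|r\|\le\tfrac12\beta k^{-7/2}.
\end{equation}
This inclusion will erase small errors in all variables except $q$.

\emph{The targets.} Let $\nu$ be the image of $\mu$ under the map $a\mapsto v_\infty^{-1}\big(a,\sqrt{v_\infty^2-\|a\|^2}\big)$. Its support consists of unit vectors of $\R^{m+1}$ whose pairwise inner products are positive, because $v_\infty^2>1/2$. Choose a sequence $(P_i)_{i\ge1}$ in this support whose empirical measures converge weakly to $\nu$. Almost every sequence of independent samples from $\nu$ will do. Put $x_i^\star=(v_\infty P_i,0,0,0)$, and let $\hat\mu$ be the image of $\nu$ under $P\mapsto(v_\infty P,0,0,0)$.

\emph{The exit walls.} For $1\le i\le j$, let $\bd_{j,i}=\big(\cos\frac{2\pi i}{j},\sin\frac{2\pi i}{j}\big)$ and
\[
E_{j,i}(x)=u_j(x)+b_j+\dotp{P_i}{p}+\delta_j^{20}-\delta_j^{10}\dotp{\bd_{j,i}}{q}.
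\]
For $p=0$, the hyperplane $E_{j,i}=0$ lies below the floor of phase $j$ when $\|q\|<\delta_j^{10}$, and above it when $\dotp{\bd_{j,i}}{q}>\delta_j^{10}$. Define
\[
\Gamma=\Phi+\max\Big\{\Xi,\ \sup_{1\le i\le j}\,(-G_jE_{j,i})\Big\},\qquad f(y)=\min_{x\in\R^d}\Big\{\Gamma(x)+\tfrac12\|x-y\|^2\Big\},\qquad y_1=\bar x_1 .
\]
The function $\Gamma$ is convex, Lipschitz and nonnegative. Its Moreau envelope $f$ is convex, has a $1$-Lipschitz gradient, and satisfies $0\le f\le\Gamma$. The algorithm reads
\[
x_{k+1}=\prox_\Gamma(y_k)-e_k .
\]
At the origin and at each $x_i^\star$, the functions $\Phi$ and $\Xi$ vanish and all the $E_{j,i'}$ are positive. These points therefore minimize $f$. Since $S$ is closed, $\hat\mu$ is supported in $S$.

\subsection{The errors select the limit}

\begin{proposition}\label{prop:select}
Without errors, $x_k=\bar x_k$ for all $k$. Moreover, there is an absolute constant $\varrho>0$ with the following property. Suppose that $\|e_k\|\le\varrho k^{-7/2}$ for all $k$, and let $\omega=-\sum_kt_{k+1}q(e_k)\in\R^2$. Suppose that, for some $J\ge2$ and $1\le I\le J$,
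\begin{gather}
\|\omega\|\le\delta_j^{10}-\delta_j^{30}\qquad\text{for }1\le j<J,\label{S1}\\
\dotp{\bd_{J,I}}{\omega}\ge\delta_J^{30}+\max\Big\{\delta_J^{10},\ \max_{i\ne I}\dotp{\bd_{J,i}}{\omega}\Big\}.\label{S2}
\end{gather}
Then $\|y_\infty-x_I^\star\|=O(\delta_J^{1/2})$.
\end{proposition}

\begin{proof}
Write $\delta=\delta_J$, $T=T_J$ and $E=E_{J,I}$. Let $\bn=\bu_J+P_I-\delta^{10}\bd_{J,I}$ be the gradient of $E$.

\smallskip
\noindent\emph{Step 1: following the reference trajectory.} Let $(q_k)$ be the $y$-sequence of the trajectory in $\R^2$ that starts at $0$ and has forces $q(e_k)$. Its $z$-sequence is $\omega+O(\varrho k^{-3/2})$. By \eqref{free}, the weight of $z_i$ in the convex combination $x_k$ is at most $t_i/t_k^2$. Hence $q_k=\omega+O(\varrho k^{-3/2})$ as well. For small $\varrho$, we thus have $\|q_k\|\le1$ and $\|q_k-\omega\|\le1/k$.

Put $\tilde x_{k+1}=\bar x_{k+1}+q_k$. We claim that $x_{k+1}=\tilde x_{k+1}-e_k$ for as long as
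\begin{equation}\label{hidden}
-G_jE_{j,i}(\tilde x_{k+1})\le\Xi(\bar x_{k+1})\qquad\text{for all }1\le i\le j .
\end{equation}
Suppose that this identity holds at all earlier steps. Then $y_k=\bar y_k+q_k+r$, where $q(r)=0$ and $\|r\|\le2\|e_{k-1}\|+\|e_{k-2}\|$, with the convention $e_0=e_{-1}=0$. For small $\varrho$, \eqref{absorb} gives $y_k-\tilde x_{k+1}\in\partial(\Phi+\Xi)(\tilde x_{k+1})$, since $\Phi+\Xi$ does not depend on $q$. By \eqref{hidden}, the minorant $\Phi+\Xi$ of $\Gamma$ agrees with $\Gamma$ at $\tilde x_{k+1}$. Therefore $\prox_\Gamma(y_k)=\tilde x_{k+1}$, as claimed.

The inequality in \eqref{hidden} holds in each of the following cases.
\begin{enumerate}[(a)]
\item $t_{k+1}<T_j^{1/4}$. Here $|E_{j,i}(\tilde x_{k+1})|\le3$, and we use \eqref{tail} together with $\Xi(\bar x_{k+1})\ge\beta k^{-7/2}$.
\item $t_{k+1}\ge T_j^{1/4}$ and $k+1<\min D_j$. Here $E_{j,i}(\tilde x_{k+1})\ge\delta_j^7-\delta_j^{10}\ge\delta_j^7/2$, by Proposition~\ref{prop:ref}(ii).
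\item $k+1\ge\min D_j$ and $\|\omega\|\le\delta_j^{10}-\delta_j^{30}$. Here $E_{j,i}(\tilde x_{k+1})\ge-\delta_j^{49}+\delta_j^{40}-O(\delta_j^{110})\ge\delta_j^{40}/2$.
\end{enumerate}
Without errors these cases cover everything, which proves the first assertion.

Now assume \eqref{S1} and \eqref{S2}. Up to the end of $D_J$, only the case $j=J$, $k+1\in D_J$ remains. For $k\in D_J$,
\[
E(\tilde x_k)=u_J(\bar x_k)+b_J-h+O(\delta^{110}),\qquad h=\delta^{10}\dotp{\bd_{J,I}}{\omega}-\delta^{20}\in[\delta^{40},\delta^{10}],
\]
and $E_{J,i}(\tilde x_k)\ge E(\tilde x_k)+\delta^{40}/2$ for $i\ne I$. By Proposition~\ref{prop:ref}(iii), $E(\tilde x_k)$ goes from positive to negative along $D_J$, by increments of size $O(1/T)$. Let $\kin$ be the last index before it first becomes negative. The claim applies up to $x_\kin$, and gives
\begin{equation}\label{entry}
x_\kin=\tilde x_\kin+O(T^{-7/2}),\qquad E(x_\kin)=O(1/T),\qquad z_\kin=-v_\infty\bu_J+O(\delta).
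\end{equation}
For the last relation we used $\|\omega\|\le\delta_{J-1}^{10}$ and $c(\bar z_\kin)=O(T^{-1/4})$.

\smallskip
\noindent\emph{Step 2: the objective near the exit.} Let $B$ be the open ball $B(\tilde x_\kin,\delta^{45})$. Since $u_J(\bar x_\kin)+b_J=h+O(1/T)$, Proposition~\ref{prop:ref}(iv) shows that $\Phi$ is $\delta G_J$-Lipschitz on $B$. By Lemma~\ref{lem:clock}(ii), $0\le\Xi\le O(T^{-5/2})$ on the larger ball $B(\tilde x_\kin,T^{-1/4})$. By convexity, $\Xi$ is then $O(T^{-9/4})$-Lipschitz on $B$.

Consider the exit walls with $(j,i)\ne(J,I)$. If $j\le J$, Step 1 gives $E_{j,i}(\tilde x_\kin)\ge\delta^{40}/2$. If $j>J$ and $T_j\le t_\kin^4$, then $\delta_j\gtrsim\delta^4$, and case (b) gives $E_{j,i}(\tilde x_\kin)\gtrsim\delta^{28}$. In both cases $E_{j,i}>0$ on $B$. For the remaining $j$, the function $G_jE_{j,i}$ and its gradient are $O(T^{-6})$ on $B$. Thus, on $B$,
\begin{equation}\label{local}
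\Gamma=\Phi+\max\{\Xi',-G_JE\},
\end{equation}
where $\Xi'$ is convex, $O(T^{-9/4})$-Lipschitz, and $0\le\Xi'\le O(T^{-5/2})$. Recall that $G_J=T^{-3/2}$. Every subgradient of $\Gamma$ at a point $x\in B$ is therefore of the form
\begin{equation}\label{subgrad}
-\theta G_J\bn+O(\delta G_J),\qquad\theta\in[0,1],\qquad\theta=1\ \text{ if }E(x)<-C/T,
\end{equation}
with an absolute constant $C$.

\smallskip
\noindent\emph{Step 3: the last rebound.} Consider the indices $k\ge\kin$ with $G_J(t_k^2-t_\kin^2)\le10$. Over this range, $\sum t_{k+1}=O(1/G_J)$ and $\sum1/t_{k+1}=O(\delta^{50})$. Also, $\|y-\prox_\Gamma(y)\|$ is at most the norm of any subgradient of $\Gamma$ at $y$. By induction from \eqref{xz} and \eqref{subgrad}, all the forces have norm at most $2G_J$, we have $z_k=O(1)$, and the points $x_k$, $y_k$, $\prox_\Gamma(y_k)$ stay within $O(\delta^{50})$ of the center of $B$.

So \eqref{subgrad} applies at $\prox_\Gamma(y_k)=x_{k+1}+e_k$ throughout this range. We can use Lemma~\ref{lem:rebound} for $\phi_k=E(x_k)$ and $\zeta_k=E(z_k)$, with $G=G_J\|\bn\|^2$, with $3T$ in place of $T$, and with $\eta=O(\delta)$, $\kappa=O(1)$. By \eqref{entry}, it gives an index $\kout$ such that
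\[
E(x_\kout)=O(1/T),\qquad\dotp{\bn}{z_\kout-z_\kin}=2v_\infty+O(\delta).
\]
By \eqref{subgrad}, $z_\kout-z_\kin$ is a multiple of $\bn$ up to $O(\delta)$. Since $\|\bn\|^2=2+\delta^{20}$,
\[
z_\kout=-v_\infty\bu_J+v_\infty\bn+O(\delta)=x_I^\star+O(\delta).
\]
Furthermore, \eqref{local} and Proposition~\ref{prop:ref}(iv) give
\[
f(x_\kout)\le\Gamma(x_\kout)=O\big(T^{-6}+\delta^{51}G_J+T^{-5/2}\big)=O(\delta T^{-2}).
\]
Hence $V_\kout(x_I^\star)=O(\delta)$. The rest of the run is controlled by \eqref{lock}, which yields $\|y_\infty-x_I^\star\|=O(\delta^{1/2})+O(T^{-3/2})$.
\end{proof}

\subsection{The law of the limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The limits exist by Proposition~\ref{prop:limit}. Claim (i) follows from Proposition~\ref{prop:select}, since $\bar x_k\to0$.

For (ii), the event that $\eps\|\xi_k\|\le\varrho k^{-7/2}$ for all $k$ has probability tending to one. We have $\omega=\eps\Omega$, where $\Omega=-\sum_kt_{k+1}q(\xi_k)$ has a density on $\R^2$. Let $J$ be the least $j\ge1$ such that $\delta_j^{10}<\|\omega\|$. Let $I$ be the index of the direction $\bd_{J,I}$ closest to that of $\Omega$. Then $J\to+\infty$ almost surely as $\eps\downarrow0$. Consider the two conditions
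\begin{equation}\label{good}
\Big(1+\frac1J\Big)\delta_J^{10}\le\|\omega\|\le\Big(1-\frac1J\Big)\delta_{J-1}^{10},\qquad\angle(\Omega,\bd_{J,I})\le\Big(1-\frac1J\Big)\frac\pi J .
\end{equation}
For large $J$, they imply \eqref{S1}. They also imply that $\dotp{\bd_{J,I}}{\omega}$ exceeds the maximum in \eqref{S2} by at least a constant multiple of $J^{-3}\delta_J^{10}$, so \eqref{S2} holds too.

Both conditions hold with probability tending to one. For the first, note that the gaps between consecutive numbers $10\log\delta_j$ tend to infinity. Within any fixed bounded interval, the values of $\log\|\Omega\|$ that violate it therefore form a set whose length tends to zero with $\eps$. This suffices because $\log\|\Omega\|$ has a density. For the second, condition on $\|\Omega\|$. Then $J$ is deterministic, the argument of $\Omega$ has a density, and the excluded arguments have total length $2\pi/J$. Dominated convergence applies. By Proposition~\ref{prop:select}, we conclude that
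\[
y_\infty^\eps-x_I^\star\to0\quad\text{in probability}.
\]

It remains to show that $P_I$ converges in law to $\nu$. We use Poincar\'e's method of arbitrary functions. Let $\chi$ be bounded and continuous on $\R^{m+1}$. Let $\chi_j$ be the function on the unit circle that equals $\chi(P_i)$ on the arc of directions closest to $\bd_{j,i}$. Since $l^{-1}\sum_{i\le l}\chi(P_i)\to\int\chi\,d\nu$, the mean of $\chi_j$ over any fixed arc tends to $\int\chi\,d\nu$. As the $\chi_j$ are uniformly bounded, their integrals against any probability density on the circle have the same limit. Conditioning on $\|\Omega\|$ once more gives $\mathbb E[\chi(P_I)]\to\int\chi\,d\nu$. Hence $y_\infty^\eps$ converges in law to $\hat\mu$.
\end{proof}

\begin{remark}
The proof of Proposition~\ref{prop:select} is unchanged if $y_1$ is displaced by a vector of norm at most $\varrho$, provided that its $q$-component is added to $\omega$. So the law $\hat\mu$ also arises with exact gradients from the starting point $y_1+\eps\xi_0$, whenever $\xi_0$ has a density. In particular, the limit of the exact method is a discontinuous function of the starting point.
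\end{remark}

\section{Application to particular parameter choices}\label{sec:cases}

In this section $s=1/L$ and $\xi_k=k^{-4}N_k$, where the $N_k$ are independent standard Gaussian vectors. By Remark~\ref{rem:noise}, condition \eqref{N} holds.

\subsection{Case 1: $\gamma_k=k/(k+\alpha)$, $\alpha\ge3$}

Here $t_k=1+(k-1)/(\alpha-1)$, and
\[
t_{k+1}^2-t_k^2=\frac{2}{\alpha-1}\,t_{k+1}-\frac1{(\alpha-1)^2}.
\]
Thus \eqref{K1p} holds for $\alpha>3$, and \eqref{Kc} holds for $\alpha=3$. Proposition~\ref{prop:limit} and Theorem~\ref{thm:main} give the following statement.

\begin{corollary}\label{cor:alpha}
For every $\alpha\ge3$ and every $f$ satisfying \eqref{H}, the limit $y^\eps_\infty$ exists almost surely.
\begin{enumerate}[(i)]
\item If $\alpha>3$, then $y_\infty^\eps\to y_\infty^0$ almost surely as $\eps\downarrow0$.
\item If $\alpha=3$, a probability measure on $\R^m$ is the limit in law of the first $m$ coordinates of $y_\infty^\eps$, for some such $f$ on $\R^{m+250}$ and some starting point, if and only if its support is compact.
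\end{enumerate}
\end{corollary}

The model result of the introduction is the case where $\mu$ is uniform on $\{-1,1\}$.

\subsection{Case 2: $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$}

This is the rule of \cite{Nes}. It gives equality in \eqref{K1}, so \eqref{Kc} holds.

\begin{corollary}
For Nesterov's original coefficients, the limit $y_\infty^\eps$ exists almost surely, and the characterization in Corollary~\ref{cor:alpha}(ii) holds. This applies both to the Ravine sequence $(y_k)$ and to the Nesterov sequence $(x_k)$.
\end{corollary}

\section{Conclusion, perspectives}

The almost sure convergence of the iterates proved in \cite{AFK} extends to the critical coefficients, but the consistency of the limit does not. With the step-size $1/L$, a fixed smooth convex problem in finite dimension can turn an arbitrarily weak noise into a sample from a prescribed law.

The dimension $m+250$ and the exponent $7/2$ have not been optimized. We leave open the least dimension in which consistency can fail, and whether the same behavior occurs for noise close to the summability threshold of \cite{AFK}. We have also not treated step-sizes $s<1/L$, or objectives more regular than $C^{1,1}$.

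\appendix
\section{Auxiliary lemmas}

Both lemmas assume \eqref{Kc} and $s=1$.

\begin{lemma}[Rebound]\label{lem:rebound}
Fix $C_0\ge1$. Let $G,T,\eta>0$, $\kappa\in[0,C_0]$ and $\kin\ge1$ satisfy $t_\kin\le T$, $GT^2\ge1$ and $GT\le\eta$. Put $\sigma_k=G(t_k^2-t_\kin^2)$. Suppose that, for all $k\ge\kin$ with $\sigma_k\le10$,
\[
\zeta_{k+1}=\zeta_k+Gt_{k+1}\theta_k,\qquad\phi_{k+1}=\phi_k+\frac{\zeta_{k+1}-\phi_k}{t_{k+1}},
\]
where $|\theta_k|\le2$, and $|\theta_k-1|\le\eta$ whenever $t_{k+1}\phi_{k+1}<-\kappa$. Suppose also that $t_\kin|\phi_\kin|\le C_0$ and $\zeta_\kin=-v$ with $v\in[\frac12,2]$. If $\eta$ is small enough, there is an index $\kout>\kin$ such that
\[
\sigma_\kout=2v+O(\eta),\qquad\zeta_\kout=v+O(\eta),\qquad-\kappa\le t_\kout\,\phi_\kout\le O(1),
\]
and $-O(1/G)\le t_k^2\phi_k\le O(t_k)$ for $\kin\le k\le\kout$. The threshold on $\eta$ and the implicit constants depend only on $C_0$.
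\end{lemma}

\begin{proof}
We work in the range $\sigma_k\le10$. There $k\le2t_k=O(T)$, the increments of $\sigma_k$ are $O(\eta)$, and \eqref{Kc} gives
\[
G\sum_{i=\kin+1}^kt_i=\sigma_k+O(\eta).
\]
Thus $\zeta_k=O(1)$, and then $\phi_k=O(1)$ by averaging. The numbers $Q_k=t_k^2\phi_k$ satisfy $GQ_\kin=O(\eta)$ and
\[
Q_{k+1}=(t_{k+1}^2-t_{k+1})\phi_k+t_{k+1}\zeta_{k+1}=Q_k+t_{k+1}\zeta_{k+1}+O(1).
\]
While $\sigma_k\le1/10$, we have $\zeta_k\le-1/4$. On this initial range, \eqref{free} gives $Q_k\le C_0t_\kin$, and summation gives $GQ_k\le-\sigma_k/4+O(\eta)$. So there is a constant $C_1$ such that $Q_k<-\kappa t_k$ when $C_1\eta\le\sigma_k\le1/10$.

Let $\kout$ be the first index with $\sigma_k>1/10$ and $Q_k\ge-\kappa t_k$. For $k\le\kout$, all the $\theta_i$ with $i<k$ are within $\eta$ of $1$, except possibly the last one and those with $\sigma_{i+1}<C_1\eta$. Summing twice, we get
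\[
\zeta_k=-v+\sigma_k+O(\eta),\qquad GQ_k=-v\sigma_k+\tfrac12\sigma_k^2+O(\eta).
\]
The last expression is positive once $\sigma_k\ge5$, so $\kout$ exists and lies in our range. Since $Q_{\kout-1}<0$, we have $Q_\kout=O(t_\kout)$. Hence $\sigma_\kout(\sigma_\kout/2-v)=O(\eta)$. As $\sigma_\kout>1/10$, all the claims follow.
\end{proof}

\begin{lemma}[Clock]\label{lem:clock}
Let $h_k=k^{-9/4}$, and consider the trajectory in $\R$ with forces $h_k$ that starts at $\sum_{i\ge1}t_{i+1}h_i$. Its $x$-sequence, denoted by $(c_k)$, and its $z$-sequence are both $\asymp k^{-1/4}$.

There is an absolute constant $\beta>0$ with the following property. Let $(o_k)$ be a sequence in a Euclidean space $\mathcal G$ with $\|o_k\|\le2$ and $\|o_{k+1}-o_k\|\le8/k$, and put $\bar x_k=(o_k,c_k)$. Then there is a convex Lipschitz function $\Xi:\mathcal G\times\R\to[0,+\infty[$ such that:
\begin{enumerate}[(i)]
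\item for all $k\ge1$, $\Xi(\bar x_{k+1})\ge\beta k^{-7/2}$, and $\partial\Xi(\bar x_{k+1})$ contains the ball of center $(0,h_k)$ and radius $\beta k^{-7/2}$;
\item $\Xi(o,c)=O(|c|^{10})$ for $\|(o,c)\|\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $z$-sequence is $\sum_{i\ge k}t_{i+1}h_i\asymp k^{-1/4}$, so $c_k\to0$ by averaging. By \eqref{free}, $\prod_{l=i+1}^k\alpha_l\asymp(i/k)^3$. Therefore
\[
c_k-c_{k+1}=\sum_{i=1}^kh_i\prod_{l=i+1}^k\alpha_l\asymp k^{-5/4},\qquad c_k\asymp k^{-1/4}.
\]
Let $H$ be the continuous function on $[0,c_2]$ with $H(0)=0$ and slope $(h_k+h_{k+1})/2$ on $[c_{k+2},c_{k+1}]$. It is convex. Put $\ell_k(c)=H(c_{k+1})+h_k(c-c_{k+1})$. The slopes of $H$ on either side of $c_{k+1}$ differ from $h_k$ by $\gtrsim k^{-13/4}$, so
\begin{equation}\label{margin}
H(c)-\ell_k(c)\gtrsim k^{-13/4}|c-c_{k+1}|\qquad(0\le c\le c_2).
\end{equation}
Moreover $-\ell_k(0)\ge(h_k-h_{2k})c_{2k+1}\gtrsim k^{-5/2}$. For $x=(o,c)$, define
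\[
\Xi(x)=\max\Big\{0,\ \sup_{k\ge1}\big[\ell_k(c)+\beta k^{-7/2}\|x-\bar x_{k+1}\|\big]\Big\}.
\]

(i) For all $k,l\ge1$, we have
\[
\|\bar x_{l+1}-\bar x_{k+1}\|=O\big(k^{1/4}|c_{l+1}-c_{k+1}|\big).
\]
For $l\le2k$, this follows by summing the bounds $\|\bar x_{i+1}-\bar x_i\|=O(i^{1/4}(c_i-c_{i+1}))$. For $l>2k$, it follows from $c_{k+1}-c_{l+1}\gtrsim k^{-1/4}$. By \eqref{margin}, if $\beta$ is small, every term of the supremum at $\bar x_{l+1}$ is at most $H(c_{l+1})$, with equality for $k=l$. The subdifferential of that term is the required ball. Also $H(c_{l+1})\ge h_{l+1}(c_{l+1}-c_{l+2})\gtrsim l^{-7/2}$.

(ii) If $\|x\|\le4$ and $\beta$ is small, the term of index $k$ is at most $k^{-9/4}|c|-\beta'k^{-5/2}$, for an absolute constant $\beta'>0$. This is positive only if $k^{-1/4}<|c|/\beta'$, and in that case it is $O(|c|^{10})$.
\end{proof}

\end{document}
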